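# Connected Orbits and the Sample Complexity of Testing Invariance in the p-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Soleymani, Tahmasebi, Jaillet and Jegelka (2026) test group invariance by estimating the data distribution. For the Wasserstein distance $W_p$ in dimension $d$, their guarantee requires about $\epsilon^{-\max\{2p,d\}}$ samples, whatever the group. We determine the optimal exponent for every fixed $1<p<\infty$ and every nontrivial closed subgroup of $O(d)$, over all distributions on the unit ball. It depends only on $p$, $d$, the dimension of a generic orbit, and whether that orbit is connected. It is the largest of five explicit expressions for connected orbits, and of three otherwise. Our upper and lower bounds match up to constants when the largest expression is unique, and up to a polylogarithmic factor in case of a tie. For example, testing rotational invariance in $W_2$ takes $\Theta(\epsilon^{-9/4})$ samples in dimensions two, three and four. The estimation exponent is optimal exactly when generic orbits are disconnected and $d\le 2p$. The main tool is a transport inequality that uses different resolutions along and across orbits.

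## 1. Introduction

Symmetry assumptions save data when they are correct and introduce bias when they are not. It is therefore useful to know how much data is needed to check one. Classical randomization tests control the probability of rejecting a true symmetry. A guarantee of detecting a false one also requires a measure of distance from invariance.

Soleymani et al. (2026) gave such guarantees for general compact groups and invariant discrepancies. For the Wasserstein distance, their problem is the following.

**Input.** A compact group $G$, a separation $\epsilon>0$, and $n$ independent samples from an unknown distribution $\mu$.

**Output.** A decision between

$$
\begin{aligned}
\mathrm H_0&:\ g\mu=\mu\ \text{ for every } g\in G,\\
\mathrm H_1&:\ \sup_{g\in G}W_p(\mu,g\mu)\ge\epsilon .
\end{aligned}\tag{1}
$$

They show that a few Haar-random transformations suffice once the empirical measure is within a small multiple of $\epsilon$ of $\mu$. Their Table 1 then gives a sufficient sample size of order $\epsilon^{-\max\{2p,d\}}$, with a logarithmic correction at $d=2p$. This bound does not depend on the group. We determine how far its exponent can be lowered for each orthogonal action.

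For $p>1$, the difficulty is that mass can be moved in two ways with different costs. Along a connected orbit, a relative imbalance $\eta$ at length scale $r$ can be removed by moving all the mass a distance of order $\eta r$. This contributes $(\eta r)^p$ to $W_p^p$. Between orbits there may be no mass at all, and carrying the imbalance across a gap of width $\rho$ costs $\eta\rho^p$. The two costs agree when

$$
\rho=r\,\eta^{1-1/p}.\tag{2}
$$

A hard instance can therefore have much finer structure across orbits than along them.

Planar rotations with $p=2$ illustrate this. Spread the mass equally over $R\asymp\epsilon^{-1/2}$ evenly spaced concentric circles. Give each circle an angular density proportional to $1\pm\epsilon\cos\phi$, with independent random signs. Both ways of restoring symmetry cost about $\epsilon^2$, so the distribution is about $\epsilon$ from invariance. Detecting the perturbation takes about $\sqrt R/\epsilon^2=\epsilon^{-9/4}$ samples. We prove that no instance is harder, and we solve the same problem for all orthogonal actions.

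**Theorem 1.1** (Informal version of Theorem 3.1). *Fix $1<p<\infty$ and a nontrivial closed group $G\subset O(d)$ acting on the unit ball. Let its generic orbits have dimension $s$ and codimension $q=d-s$. Up to a polylogarithmic factor, problem (1) has sample complexity $\epsilon^{-\theta}$, where*

$$
\theta=
\begin{cases}
\max\left\{p,\ \ 2+\dfrac{q(p-1)}{2p},\ \ \dfrac d2,\ \ \dfrac{d+q}3,\ \ \dfrac{4pq}{4p+(q-s)_+}\right\}&\text{if generic orbits are connected},\\[3ex]
\max\left\{2p,\ \ \dfrac d2,\ \ \dfrac{d+q}3\right\}&\text{otherwise}.
\end{cases}\tag{3}
$$

Each of the five entries in the first line is the unique maximum for some action and some $p$. The two lines agree if one substitutes $p=1$, but they can be far apart for $p>1$. For instance, adjoining one reflection to a rotation group can square the sample complexity.

**The test.** Describe each sample by an orbit and a position on that orbit. Bin the two coordinates at a pair of resolutions, and count collisions between positions within each bin of orbits. Reject if some pair of resolutions shows too many collisions. Unlike the test of Soleymani et al. (2026), this procedure needs orbit coordinates, and not just a Haar sampler. Our claims concern sample size only.

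Appendix A discusses earlier work and the techniques that we borrow.

## 2. Background

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$, and let $G\ne\{I\}$ be a closed subgroup of $O(d)$. Fix $1<p<\infty$ and put $p'=p/(p-1)$. The distance $W_p(\mu,\mu')$ is the infimum of $(\mathbb E|Z-Z'|^p)^{1/p}$ over couplings of $\mu$ and $\mu'$. All constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $G$, $d$ and $p$, and on nothing else.

Let $n^*(\epsilon)$ be the least $n$ for which some randomized test solves (1) with both error probabilities at most $1/3$, uniformly over Borel probability measures on $\mathcal X$. A majority vote reduces the errors to $\delta$ at the cost of a factor $O(\log(1/\delta))$.

By a generic orbit we mean a principal orbit. The principal orbit theorem (Bredon, 1972) gives a point $x_0$ whose stabilizer $K$ has two properties:

- Every stabilizer contains a conjugate of $K$.
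- The group $K$ fixes every vector of the normal space $N=(T_{x_0}Gx_0)^\perp$.

We scale $x_0$ so that $|x_0|=1/2$ and write

$$
M=Gx_0,\qquad s=\dim M,\qquad q=\dim N=d-s,\qquad Y=N\cap\mathcal X .
$$

Let $\sigma$ be the invariant probability measure on $M$. Since $x_0\in N$, we have $q\ge1$. Since $G$ is nontrivial, $M$ has more than one point. In particular, $s\ge1$ when $M$ is connected. The product $M\times Y$ carries the Euclidean metric, and $G$ acts on its first factor.

Fix nested finite Borel partitions $(\mathcal P_j)_{j\ge0}$ of $M$ and $(\mathcal Q_k)_{k\ge0}$ of $Y$, trivial at level zero, such that

$$
\operatorname{diam}P\lesssim2^{-j},\quad \sigma(P)\gtrsim2^{-js}\quad(P\in\mathcal P_j),
\qquad
\operatorname{diam}Q\lesssim2^{-k}\quad(Q\in\mathcal Q_k),\quad |\mathcal Q_k|\lesssim2^{kq}.
$$

On $Y$, use ordinary dyadic cubes. On $M$, use the dyadic cubes of Hytönen & Kairema (2012), repeating levels as needed. Each of these contains a ball whose radius is comparable to the scale of its level.

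## 3. Main Results

**Theorem 3.1** (Optimal exponent). *Let $G\ne\{I\}$ be a closed subgroup of $O(d)$, let $1<p<\infty$, and define $\theta$ by (3), according to whether $M$ is connected. For all sufficiently small $\epsilon$,*

$$
\epsilon^{-\theta}\ \lesssim\ n^*(\epsilon)\ \lesssim\ \epsilon^{-\theta}\log^{6\theta}(1/\epsilon).
$$

*If exactly one entry of the relevant line of (3) equals $\theta$, then $n^*(\epsilon)\asymp\epsilon^{-\theta}$.*

The theorem decides when the reduction to estimation gives the right exponent.

**Corollary 3.2** (When estimation is optimal). *In the setting of Theorem 3.1, $\theta=\max\{2p,d\}$ if and only if $M$ is disconnected and $d\le2p$. In all other cases $\theta<\max\{2p,d\}$.*

*Proof.* The entries $d/2$ and $(d+q)/3$ are smaller than $d$, which settles the disconnected case. In the connected case, the first entry is smaller than $2p$, and the last is at most $q<d$. The second equals $\frac1p(2p)+\frac1{p'}(q/2)$, which is smaller than $\max\{2p,d\}$. □

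| Action | $p$ | Estimation exponent | Optimal exponent $\theta$ |
|---|---|---|---|
| $SO(d)$ or $O(d)$ on $\mathbb R^d$, $2\le d\le4$ | $2$ | $4$ | $9/4$ |
| $SO(d)$ or $O(d)$ on $\mathbb R^d$, $d\ge5$ | $2$ | $d$ | $d/2$ |
| $SO(2)$ on $(\mathbb R^2)^5$ | $2$ | $10$ | $19/3$ |
| $SO(2)$ on $(\mathbb R^2)^5$ | $6$ | $12$ | $27/4$ |
| $SO(2)$ on $(\mathbb R^2)^2$ | $p>3$ | $2p$ | $p$ |
| $O(2)$ on $(\mathbb R^2)^2$ | $p>3$ | $2p$ | $2p$ |
| Any nontrivial finite subgroup of $O(d)$ | $p>1$, $p\ne d/3$ | $\max\{2p,d\}$ | $\max\{2p,2d/3\}$ |

*Table 1. In every row, $n^*(\epsilon)\asymp\epsilon^{-\theta}$. Actions on tuples are diagonal. The first five rows realize the five entries of the connected case. The fifth and sixth rows differ by one reflection.*

We prove the upper bound in Sections 3.1–3.3 and the lower bound in Section 3.4. The supporting statements are proved in Appendix B.

### 3.1. Orbit Coordinates

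An orthogonal action can have orbits of many types, and $\mu$ may concentrate near the singular ones. The next lemma reduces both bounds to a product space, so these orbits need no separate treatment. Define

$$
\Theta:M\times Y\to\mathcal X,\qquad \Theta(gx_0,y)=gy .
$$

This is well defined because $K$ fixes $N$ pointwise.

**Lemma 3.3** (Reduction to a product). *The map $\Theta$ is equivariant and Lipschitz, and it has the following properties.*

*(a) It is bi-Lipschitz on $M\times Y_0$ for some $q$-dimensional cube $Y_0\subset Y$.*

*(b) There is a Markov kernel from $\mathcal X$ to $M\times Y$ such that the following holds for every $\mu$. Let $\tilde\mu$ be the image of $\mu$, let $\nu$ be the second marginal of $\tilde\mu$, and put $\lambda=\sigma\otimes\nu$. If $\mu$ is invariant, then $\tilde\mu=\lambda$. In general,*

$$
\sup_{g\in G}W_p(\mu,g\mu)\lesssim W_p(\tilde\mu,\lambda).
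$$

It remains to test whether the first coordinate has conditional law $\sigma$ given the second. The marginal $\nu$ is unknown and arbitrary.

### 3.2. A Two-Scale Transport Inequality

Let $f_{jk}$ be the function on $M\times Y$ that equals

$$
\frac{\tilde\mu(P\times Q)}{\sigma(P)\nu(Q)}-1
$$

on $P\times Q$, for $P\in\mathcal P_j$ and $Q\in\mathcal Q_k$. Cells with $\nu(Q)=0$ are ignored throughout.

Fix an integer $J\ge1$. If $M$ is connected, set

$$
\mathcal I=\{(j,k):1\le j\le k\le J\},\qquad 
\Psi_{jk}(t)=\min\{2^{-jp}|t|^p,\ 2^{-kp}|t|\}.
$$

Otherwise, set $\mathcal I=\{(k,k):1\le k\le J\}$ and $\Psi_{kk}(t)=2^{-kp}|t|$. In both cases let

$$
\Delta_{jk}=\int\Psi_{jk}(f_{jk})\,d\lambda .
$$

**Theorem 3.4** (Two-scale transport). *Let $\tilde\mu$ be any probability measure on $M\times Y$, with second marginal $\nu$, and let $\lambda=\sigma\otimes\nu$. For any positive weights $(\omega_{jk})_{(j,k)\in\mathcal I}$ with sum at most one,*

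$$
W_p(\tilde\mu,\lambda)\ \lesssim\ 2^{-J}+\sum_{(j,k)\in\mathcal I}\omega_{jk}^{-1}\Delta_{jk}^{1/p}.
$$

For disconnected $M$, this follows from the usual dyadic bound. For connected $M$, it charges each imbalance only the cheaper of the two costs compared in (2), with no regularity assumption on $\nu$. The two costs cross at

$$
|t|=\eta_{jk}:=2^{-(k-j)p'}.
$$

### 3.3. Finite-Sample Testing

We first give a test for a single pair of resolutions. Write $h(t)=\min\{t^2,|t|\}$.

**Proposition 3.5** (Testing many conditional laws). *Let $(\sigma_l)$ be a known probability vector with all entries at least $1/L$, where $L\ge2$ is an integer. Suppose that we observe a $\mathrm{Poisson}(n)$ number of independent pairs (row, label), where $n\ge1$. Row $i\in\{1,\dots,R\}$ has unknown probability $m_i$ and unknown conditional label law $\pi_i$. Put*

$$
h_i=\sum_l\sigma_l\,h(\pi_{il}/\sigma_l-1).
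$$

*There is an absolute constant $C_0$ such that, for every $\omega\in(0,1]$, some test has the following two properties. It rejects with probability at most $\omega/20$ if every $\pi_i$ equals $(\sigma_l)$. It rejects with probability at least $9/10$ if*

$$
\sum_i\min\{nm_i,(nm_i)^2\}\,h_i\ \ge\ C_0\,\omega^{-1}\sqrt{L\min\{R,n\}}.\tag{4}
$$

*Proof of the upper bound in Theorem 3.1.* Fix $J$, put $n=2^{J\theta}$, and pass a $\mathrm{Poisson}(n)$ sample through the kernel of Lemma 3.3. For each $(j,k)\in\mathcal I$, apply Proposition 3.5 with rows $\mathcal Q_k$, labels $\mathcal P_j$, and a weight $\omega_{jk}$ chosen below. Reject if any of these tests rejects. The weights will sum to one, so the Type I error is at most $1/20$.

If (4) holds for some pair, we reject with probability at least $9/10$. Suppose that (4) fails for every pair. We show that $\mu$ is then close to invariant.

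**Step 1: Bounds at one pair of resolutions.** Write $r=2^{-j}$, $\rho=2^{-k}$, $\eta=\eta_{jk}$ and $\omega=\omega_{jk}$. We may take $L\asymp r^{-s}$, and $R\lesssim\rho^{-q}$. Call a row *heavy* if $nm_i\ge1$ and *light* otherwise. With $\zeta=r^{-s/2}\rho^{-q/2}/n$, the failure of (4) gives

$$
\sum_{\rm heavy}m_ih_i\lesssim\frac{\zeta}{\omega},
\qquad
\sum_{\rm light}m_i^2h_i\lesssim\frac{r^{-s/2}\min\{\rho^{-q},n\}^{1/2}}{\omega n^2}.
$$

We always have $h_i\le2$. The $\sigma$-average of $|f_{jk}|$ in row $i$ is therefore at most $\sqrt{h_i}+h_i\le3\sqrt{h_i}$.

Split $\Delta_{jk}$ according to the type of row. The bound $\Psi_{jk}(t)\le\rho^p|t|$ and Cauchy–Schwarz yield

$$
\Delta^{\rm light}_{jk}\lesssim\omega^{-1}\rho^{p}\,\frac{r^{-s/4}\rho^{-q/2}\min\{\rho^{-q},n\}^{1/4}}{n},\tag{5}
$$

$$
\Delta^{\rm heavy}_{jk}\lesssim\omega^{-1}\rho^p\zeta^{1/2}.\tag{6}
$$

When $M$ is connected, there is a second bound for heavy rows. If $p\ge2$, the identity $\rho^p=r^p\eta^{p-1}$ gives $\Psi_{jk}\le r^p\eta^{p-2}h$. If $p<2$, splitting at $|t|=1$ shows that the row average of $\Psi_{jk}(f_{jk})$ is at most $r^p(h_i^{p/2}+h_i)\lesssim r^ph_i^{p/2}$. Using Jensen's inequality in the latter case, we obtain

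$$
\Delta^{\rm heavy}_{jk}\lesssim\omega^{-1}
\begin{cases}r^p\eta^{p-2}\zeta,&p\ge2,\\ r^p\zeta^{p/2},&p<2.\end{cases}\tag{7}
$$

**Step 2: Comparison of exponents.** Put $a=j/J$ and $b=k/J$, so that $0\le a\le b\le1$. Then $\zeta=2^{-Jz}$ with $z=\theta-(sa+qb)/2$. Each right-hand side in (5)–(7) has the form $\omega^{-1}2^{-J(p+\gamma(a,b))}$. We call $\gamma$ its *slack*.

First let $M$ be connected, and write $\theta_2=2+q/(2p')$ for the second entry of (3).

On the triangle with vertices $(0,0)$, $(0,1/p')$, $(1,1)$, use (7). Its slack is $pa+(p-2)p'(b-a)+z-p$ for $p\ge2$, and $pa+pz/2-p$ for $p<2$.

On the remaining triangle, with vertices $(0,1/p')$, $(1,1)$, $(0,1)$, use (6). Its slack is $pb+z/2-p$.

These functions are affine, with the following values at the vertices.

| Bound | $(0,0)$ | $(0,1/p')$ | $(1,1)$ | $(0,1)$ |
|---|---|---|---|---|
| (7), $p\ge2$ | $\theta-p$ | $\theta-\theta_2$ | $\theta-\frac d2$ | not used |
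| (7), $p<2$ | $\frac p2(\theta-2)$ | $\frac p2(\theta-\theta_2)$ | $\frac p2(\theta-\frac d2)$ | not used |
| (6) | not used | $\frac12(\theta-\theta_2)$ | $\frac12(\theta-\frac d2)$ | $\frac12(\theta-\frac q2)$ |

All these values are nonnegative. Moreover, $\theta>2$ because $q\ge1$, and $\theta>q/2$ because $s\ge1$.

The slack of (5) is

$$
\frac{s(b-a)}4+\ell(b),\qquad 
\ell(b)=pb+\theta-\frac{(d+q)b}4-\frac{\min\{qb,\theta\}}4-p .
$$

We have $\ell(0)=\theta-p$ and $\ell(1)\ge\frac34\big(\theta-\frac{d+q}3\big)$. The function $\ell$ has a breakpoint inside $(0,1)$ only if $\theta<q$. In that case $q>s$, since $\theta\ge d/2$, and

$$
\ell(\theta/q)=\frac{4p+q-s}{4q}\left(\theta-\frac{4pq}{4p+q-s}\right)\ge0 .
$$

Thus this slack is nonnegative, and it is strictly positive off the diagonal $a=b$.

Now let $M$ be disconnected, so that only $a=b$ occurs. The slack of (6) has endpoint values $\frac12(\theta-2p)$ and $\frac12(\theta-\frac d2)$. In (5), replace the minimum by $n$. The resulting slack is affine, with endpoint values $\frac34\theta-p>0$ and $\frac34(\theta-\frac{d+q}3)$. All of these values are nonnegative.

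**Step 3: Summation.** Let $\gamma_{jk}\ge0$ be the smaller of the heavy and light slacks selected above. Define

$$
S_J=\sum_{(j,k)\in\mathcal I}2^{-J\gamma_{jk}/(3p)},\qquad 
\omega_{jk}=S_J^{-1}\,2^{-J\gamma_{jk}/(3p)}.
$$

These weights do not depend on $\mu$. Lemma 3.3 and Theorem 3.4 give

$$
\sup_gW_p(\mu,g\mu)\le C\,2^{-J}\Big(1+\sum_{\mathcal I}\omega_{jk}^{-2}\,2^{-J\gamma_{jk}/p}\Big)=C\,2^{-J}(1+S_J^3).\tag{8}
$$

We always have $S_J\le J^2$.

Suppose that only one entry of (3) equals $\theta$. By Step 2, each affine piece of each slack then vanishes at no more than one vertex of its polygon or segment. Such a piece is at least $c\,|(a,b)-v|$ for some vertex $v$ and some $c>0$. Its contribution to $S_J$ is at most

$$
\sum_{(j,k)\in\mathbb Z^2}2^{-c|(j,k)-Jv|/(3p)}\lesssim1 .
$$

Hence $S_J\lesssim1$ in this case.

Choose the least $J$ for which the right-hand side of (8) is below $\epsilon$. Under $\mathrm H_1$, some pair must then satisfy (4). We have $2^J\lesssim\epsilon^{-1}\log^6(1/\epsilon)$ in general, and $2^J\lesssim\epsilon^{-1}$ when the maximum is unique.

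Finally, $\lceil10n\rceil$ observations supply the Poisson sample with probability at least $9/10$. Accept if they do not. Both errors are then below $1/3$. □

### 3.4. Matching Lower Bounds

Our hard distributions live on about $\rho^{-q}$ generic orbits with spacing $\rho$. We perturb a total mass $w$, with relative amplitude $\eta$, at length scale $r$ along the orbits.

**Proposition 3.6** (Hard instances). *There is $c>0$ such that the following hold for all parameters in $(0,1]$.*

*(a) If $\rho=r\eta^{1/p'}$, then*

$$
n^*(c\,w^{1/p}\eta r)\gtrsim\frac{r^{-s/2}\rho^{-q/2}}{w\eta^2}.
$$

*(b) For all $\rho$ and $w$,*

$$
n^*(c\,w^{1/p}\rho)\gtrsim\min\{\rho^{-q},\ \rho^{-(d+q)/3}w^{-4/3}\}.
$$

*(c) If $M$ is disconnected, then $n^*(c\,\eta^{1/p})\gtrsim\eta^{-2}$.*

*Proof of the lower bound in Theorem 3.1.* Put $t=\epsilon/c\le1$. Each of the following choices gives separation $\epsilon$.

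| Part | Parameters | Exponent obtained |
|---|---|---|
| (a) | $r=\eta=1,\ w=t^p$ | $p$ |
| (a) | $r=w=1,\ \eta=t$ | $2+q/(2p')$ |
| (a) | $\eta=w=1,\ r=t$ | $d/2$ |
| (b), for $q>s$ | $w=1,\ \rho=t$ | $(d+q)/3$ |
| (b), for $q>s$ | $w=\rho^{(q-s)/4},\ \rho=t^{4p/(4p+q-s)}$ | $4pq/(4p+q-s)$ |
| (c) | $\eta=t^p$ | $2p$ |

If $q\le s$, the last two entries in the first line of (3) are at most $d/2$, so part (b) is not needed. □

## 4. Conclusion

For orthogonal actions on the ball and $1<p<\infty$, we have determined the optimal exponent for testing invariance in $W_p$. The group enters through the dimension and the connectedness of its generic orbits. Testing is polynomially easier than estimation, except when these orbits are disconnected and $d\le2p$.

We have not determined which logarithmic factors are necessary when entries of (3) tie. We also do not track the dependence of the constants on $G$, $d$ and $p$, or the cost of computing orbit coordinates.

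## References

Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Banerjee, B. and Ghosh, A. K. A nonparametric test of spherical symmetry applicable to high dimensional data. arXiv:2403.12491, 2024.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D., and White, P. Testing closeness of discrete distributions. *Journal of the ACM*, 60(1), 2013.

Bredon, G. E. *Introduction to Compact Transformation Groups*. Academic Press, 1972.

Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. Testing conditional independence of discrete distributions. In *STOC*, 2018.

Chan, S.-O., Diakonikolas, I., Valiant, G., and Valiant, P. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

Chen, Z., Katsoulakis, M., Rey-Bellet, L., and Zhu, W. Sample complexity of probability divergences under group symmetry. In *ICML*, 2023.

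Chewi, S., Niles-Weed, J., and Rigollet, P. Statistical optimal transport. arXiv:2407.18163, 2024.

Chiu, K. and Bloem-Reddy, B. Non-parametric hypothesis tests for distributional group symmetry. arXiv:2307.15834, 2023.

Diakonikolas, I. and Kane, D. M. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. Sample-optimal identity testing with high probability. In *ICALP*, 2018.

Do Ba, K., Nguyen, H. L., Nguyen, H. N., and Rubinfeld, R. Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 48, 2011.

Goldreich, O. The uniform distribution is complete with respect to testing identity to a fixed distribution. *Electronic Colloquium on Computational Complexity*, 2016.

Hytönen, T. and Kairema, A. Systems of dyadic cubes in a doubling metric space. *Colloquium Mathematicum*, 126, 2012.

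Ingster, Y. I. and Suslina, I. A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Ledoux, M. On optimal matching of Gaussian samples. *Zapiski Nauchnykh Seminarov POMI*, 457, 2017.

Lee, B., Kim, I., and Park, C. Minimax Wasserstein testing under differential privacy. arXiv:2610.14432, 2026.

Marshall, A. W., Olkin, I., and Arnold, B. C. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

Neykov, M., Wasserman, L., Kim, I., and Balakrishnan, S. Nearly minimax optimal Wasserstein conditional independence testing. arXiv:2308.08672, 2023.

Niles-Weed, J. and Berthet, Q. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50(3), 2022.

Paninski, L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10), 2008.

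Peyre, R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24(4), 2018.

Saloff-Coste, L. *Aspects of Sobolev-Type Inequalities*. Cambridge University Press, 2002.

Soleymani, A., Tahmasebi, B., Jegelka, S., and Jaillet, P. A robust kernel statistical test of invariance: Detecting subtle asymmetries. In *AISTATS*, 2025.

Soleymani, A., Tahmasebi, B., Jaillet, P., and Jegelka, S. A unified framework for statistical testing of invariance. In *ICML Workshop on Hypothesis Testing*, 2026.

Tahmasebi, B. and Jegelka, S. Sample complexity bounds for estimating probability divergences under invariances. In *ICML*, 2024.

Weed, J. and Bach, F. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25(4A), 2019.

## A. Related Work

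The closest work is Soleymani et al. (2026), which extends the kernel test of Soleymani et al. (2025) and supplies the guarantee that we improve. Chiu & Bloem-Reddy (2023) test invariance by comparing a distribution with its group average. Banerjee & Ghosh (2024) prove minimax optimality of a test of spherical symmetry under a different measure of separation. Chen et al. (2023) and Tahmasebi & Jegelka (2024) study the gain in estimation when invariance is assumed.

**Wasserstein and Discrete Testing.** Multiscale tests for $W_1$ go back to Do Ba et al. (2011). Chewi et al. (2024) discuss the exponent $d/2$ for goodness-of-fit, and Lee et al. (2026) study Wasserstein testing under privacy constraints. Neykov et al. (2023) use multiple resolutions to test conditional independence under a smoothness assumption. We impose no smoothness across orbits.

Diakonikolas & Kane (2016) determine the cost of testing whether a discrete distribution is constant on the parts of a given partition. The entries $d/2$ and $(d+q)/3$ correspond to their two regimes. The second line of (3) is what these rates and the usual dyadic bound suggest. Our principal contribution is the connected case, including Theorem 3.4 and the construction based on (2). The breakpoint $R\asymp n$ behind the fifth entry also occurs in their bounds for Hellinger closeness testing.

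Proposition 3.5 uses a count-normalized statistic in the style of Chan et al. (2014) and Canonne et al. (2018). Its proof also uses the reduction of Goldreich (2016) and the majorization argument of Diakonikolas et al. (2018). Random-sign lower bounds are classical (Ingster & Suslina, 2003; Paninski, 2008). Hiding a signal among heavy decoys comes from discrete closeness testing (Batu et al., 2013; Diakonikolas & Kane, 2016).

**Transport Inequalities.** Bounds on Wasserstein distances by negative Sobolev norms appear in Peyre (2018) and Ledoux (2017). Niles-Weed & Berthet (2022) show that a positive lower bound on the density changes estimation rates for $p>1$. Our null measures have such a lower bound along orbits and none across them. Theorem 3.4 combines the Sobolev and dyadic methods to handle this situation.

## B. Proofs of the Main Results

We use three standard analytic facts.

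**(F1) Dyadic bound** (Weed & Bach, 2019, Proposition 1). If $(\mathcal R_l)_{l\ge0}$ are nested finite partitions, trivial at level zero, with cells of diameter $O(2^{-l})$, then any two probability measures satisfy

$$
W_p^p(\mu,\mu')\lesssim2^{-Jp}+\sum_{l=1}^J2^{-lp}\sum_{E\in\mathcal R_l}|\mu(E)-\mu'(E)|.
$$

**(F2) Dynamic bound** (Ambrosio et al., 2008, Theorem 8.3.1). If a weakly continuous curve of probability measures with a common compact support in $\mathbb R^d$ solves $\partial_t\mu_t+\operatorname{div}(\mathbf v_t\mu_t)=0$ in the sense of distributions, then

$$
W_p(\mu_0,\mu_1)\le\int_0^1\|\mathbf v_t\|_{L^p(\mu_t)}\,dt .
$$

**(F3) Poincaré inequality** (Saloff-Coste, 2002, Section 5.6). On a closed connected Riemannian manifold, every geodesic ball $B$ of radius $r$ and every smooth $\varphi$ satisfy

$$
\|\varphi-\varphi_B\|_{L^{p'}(B)}\lesssim r\|\nabla\varphi\|_{L^{p'}(B)},
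$$

where $\varphi_B$ is the average of $\varphi$ on $B$.

### B.1. Proof of Lemma 3.3

The map $g\mapsto gx_0$ has smooth local sections. Hence $\Theta$ extends smoothly to $M\times N$, and it is Lipschitz on $M\times Y$. Equivariance is immediate.

For $y\in N$ we have $\Theta(gx_0,x_0+y)=gx_0+gy$, and $gN$ is the normal space to $M$ at $gx_0$. By the tubular neighborhood theorem, $\Theta$ is a diffeomorphism from a neighborhood of $M\times\{x_0\}$ onto a neighborhood of $M$. A small closed cube $Y_0$ centered at $x_0$ therefore satisfies (a).

For (b), we first observe that every orbit in $\mathcal X$ meets $Y$. Indeed, let $y$ maximize $\langle y,x_0\rangle$ over the orbit. For every $A$ in the Lie algebra of $G$,

$$
0=\langle Ay,x_0\rangle=-\langle y,Ax_0\rangle,
$$

so $y\in N$.

Let $y(x)$ be the lexicographically least point of the compact set $Gx\cap N$. This is a Borel function that is constant on orbits. Given $x$, draw $g$ uniformly from $\{g:gy(x)=x\}$, which is a coset of the stabilizer of $y(x)$. Output $(gx_0,y(x))$.

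This kernel is equivariant, and $\Theta$ maps its output back to $x$. If $\mu$ is invariant, then so is $\tilde\mu$, and transitivity on $M$ forces $\tilde\mu=\sigma\otimes\nu$. In general, $\Theta_\#\lambda$ is invariant, so

$$
W_p(\mu,g\mu)\le2W_p(\mu,\Theta_\#\lambda)\lesssim W_p(\tilde\mu,\lambda).\qquad\square
$$

### B.2. Proof of Theorem 3.4

If $M$ is disconnected, apply (F1) to the product partitions $\mathcal P_l\times\mathcal Q_l$ and take $p$-th roots. Assume from now on that $M$ is connected. We construct an intermediate measure $\lambda'$ that differs from $\lambda$ only through the small imbalances.

**Decomposition.** Let $A_j$ average the first variable over the cells of $\mathcal P_j$ with respect to $\sigma$. Let $B_k$ average the second variable over the cells of $\mathcal Q_k$ with respect to $\nu$. These operators commute and contract every $L^t(\lambda)$, $1\le t\le\infty$. With $f=f_{JJ}$, we have $f_{jk}=A_jB_kf$ and $A_0f=0$. Define

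$$
\Pi_{jj}=(A_j-A_{j-1})B_j,\qquad 
\Pi_{jk}=(A_j-A_{j-1})(B_k-B_{k-1})\quad(k>j).
$$

Each of these has norm at most $4$ on every $L^t(\lambda)$. Telescoping first in $k$ and then in $j$ gives

$$
f=\sum_{\mathcal I}\Pi_{jk}f=\sum_{\mathcal I}\Pi_{jk}f_{jk}.
$$

Split $f_{jk}=f^\flat_{jk}+f^\sharp_{jk}$, where

$$
f^\flat_{jk}=f_{jk}\,\mathbf 1\{|f_{jk}|\le\omega_{jk}\eta_{jk}/8\}.
$$

Since $2^{-jp}\eta_{jk}^{p-1}=2^{-kp}$, the definition of $\Psi_{jk}$ gives

$$
2^{-jp}\|f^\flat_{jk}\|_p^p\le\Delta_{jk},
\qquad
2^{-kp}\|f^\sharp_{jk}\|_1\le(8/\omega_{jk})^{p-1}\Delta_{jk}.\tag{9}
$$

Put $U_{jk}=\Pi_{jk}f^\flat_{jk}$ and $U=\sum_{\mathcal I}U_{jk}$. Then

$$
|U|\le\frac12\sum_{\mathcal I}\omega_{jk}\eta_{jk}\le\frac12,\qquad A_0U=0 .
$$

Hence $\lambda'=(1+U)\lambda$ is a probability measure with second marginal $\nu$.

**Large imbalances.** We have $A_lB_l\Pi_{jk}=0$ whenever $l<k$. For $k>j$ this comes from the factor $B_k-B_{k-1}$, and for $k=j$ from the factor $A_j-A_{j-1}$. Thus, for $l\le J$,

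$$
\sum_{P\in\mathcal P_l,\,Q\in\mathcal Q_l}|(\tilde\mu-\lambda')(P\times Q)|
=\|A_lB_l(f-U)\|_1\le4\sum_{j\le k\le l}\|f^\sharp_{jk}\|_1 .
$$

Apply (F1), sum the geometric series in $l$, and use (9). This gives

$$
W_p^p(\tilde\mu,\lambda')\lesssim2^{-Jp}+\sum_{\mathcal I}\omega_{jk}^{1-p}\Delta_{jk}.\tag{10}
$$

**Small imbalances.** Since $M$ is connected, its geodesic and Euclidean distances are comparable. Each cell of $\mathcal P_{j-1}$ thus lies in a geodesic ball of radius $O(2^{-j})$. These balls have bounded overlap, because the cells are disjoint and have measure $\gtrsim2^{-js}$.

On each cell, subtracting the cell average leaves at most twice the $L^{p'}$ norm left by subtracting any other constant. Therefore (F3) implies

$$
\|\varphi-A_{j-1}\varphi\|_{L^{p'}(\sigma)}\lesssim2^{-j}\|\nabla\varphi\|_{L^{p'}(\sigma)}.
$$

Fix $y$ and write $U^y=U(\cdot,y)$. Since $A_{j-1}U_{jk}=0$, Hölder's inequality gives

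$$
\Big|\int U^y\varphi\,d\sigma\Big|\lesssim E(y)\,\|\nabla\varphi\|_{L^{p'}(\sigma)},
\qquad 
E(y)=\sum_{\mathcal I}2^{-j}\|U_{jk}(\cdot,y)\|_{L^p(\sigma)}.
$$

By Hahn–Banach and $L^p$ duality, there is a tangent vector field $\mathbf v$ with $\|\mathbf v\|_{L^p(\sigma)}\lesssim E(y)$ such that

$$
\int U^y\varphi\,d\sigma=\int\langle\mathbf v,\nabla\varphi\rangle\,d\sigma
$$

for all smooth $\varphi$. The curve $(1+tU^y)\sigma$, $0\le t\le1$, then solves the continuity equation with velocity $\mathbf v/(1+tU^y)$. The denominator is at least $1/2$, so (F2) yields

$$
W_p((1+U^y)\sigma,\sigma)\lesssim E(y).
$$

The function $U^y$ depends only on the cell of $\mathcal Q_J$ containing $y$. We can therefore combine these finitely many couplings while keeping $y$ fixed. Minkowski's inequality and (9) give

$$
W_p(\lambda',\lambda)\lesssim\|E\|_{L^p(\nu)}\le4\sum_{\mathcal I}2^{-j}\|f^\flat_{jk}\|_p\le4\sum_{\mathcal I}\Delta_{jk}^{1/p}.
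$$

Together with (10) and the triangle inequality, this proves the theorem. □

### B.3. Proof of Proposition 3.5

**Reduction to uniform labels.** Take a new alphabet of $L$ symbols. Reserve $\lfloor L\sigma_l\rfloor\ge L\sigma_l/2$ of them for each old label $l$. On observing $l$, output each of its reserved symbols with probability $1/(L\sigma_l)$. With the remaining probability, output a uniformly chosen unreserved symbol. If there are no unreserved symbols, this remaining probability is zero.

The law $(\sigma_l)$ becomes uniform. On a symbol reserved for $l$, the likelihood ratio of row $i$ is still $\pi_{il}/\sigma_l$. Thus each $h_i$ decreases by a factor of at most two, and we may assume $\sigma_l=1/L$.

**The statistic.** The row counts $n_i\sim\mathrm{Poisson}(nm_i)$ are independent. If row $i$ contains the labels $V_1,\dots,V_{n_i}$, define

$$
T_i=\frac1{n_i}\sum_{a\ne b}\big(L\,\mathbf 1\{V_a=V_b\}-1\big),
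$$

with $T_i=0$ when $n_i\le1$. Put $T=\sum_iT_i$ and $v=\sqrt{L\min\{R,n\}}\ge1$. Reject when $T>11v/\omega$.

**Bounded likelihood ratios.** Suppose first that $x_{il}=L\pi_{il}-1\le2$ for all $i$ and $l$. Put

$$
\chi_i=\frac1L\sum_lx_{il}^2=L\sum_l\pi_{il}^2-1\le2 .
$$

A summand in $T_i$ has mean $\chi_i$ and variance at most $3L$. Its conditional mean given $V_a=l$ is $x_{il}$, and this has second moment at most $3\chi_i$ under $\pi_i$. The variance formula for a U-statistic gives

$$
\mathbb E[T_i\mid n_i]=(n_i-1)_+\chi_i,\qquad 
\operatorname{Var}(T_i\mid n_i)\le6L\,\mathbf 1\{n_i\ge2\}+12(n_i-1)_+\chi_i .
$$

For $Z\sim\mathrm{Poisson}(t)$,

$$
\mathbb E(Z-1)_+=t-1+e^{-t}\ge\tfrac13\min\{t,t^2\},\qquad 
\operatorname{Var}\big((Z-1)_+\big)\le\min\{t,t^2\}.
$$

The variance bound holds because $z\mapsto(z-1)_+$ is 1-Lipschitz and $(Z-1)_+^2\le Z(Z-1)$. We also have $\sum_i\mathbb P(n_i\ge2)\le\min\{R,n\}$. Hence

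$$
\mathbb ET\ge\frac13\sum_i\min\{nm_i,(nm_i)^2\}\chi_i,\qquad 
\operatorname{Var}T\le6v^2+18\,\mathbb ET.\tag{11}
$$

Under the null, $\mathbb ET=0$. Chebyshev's inequality bounds the rejection probability by $6\omega^2/121\le\omega/20$.

If instead (4) holds with $C_0$ large, and $\chi_i\ge h_i/10$ for every $i$, then (11) and Chebyshev's inequality give rejection probability at least $9/10$.

**General likelihood ratios.** It remains to replace each $\pi_i$ by a law with $x_{il}\le2$ and $\chi_i\ge h_i/10$, under which $T_i$ is stochastically smaller. Here $h_i$ keeps its original value.

Drop the row index and order the entries so that $x_1\ge\dots\ge x_L\ge-1$. Let $k$ be the least index for which the mean $\bar x$ of the first $k$ entries is at most $2$. Such an index exists because the overall mean is zero. Replace these $k$ entries by $\bar x$. All entries are now at most $2$.

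If $k=1$, nothing has changed. Otherwise $\bar x\ge(2(k-1)-1)/k\ge1/2$, and

$$
\sum_{l\le k}h(x_l)\le\sum_{l\le k}(x_l+2)=k(\bar x+2)\le10k\bar x^2 .
$$

The unchanged entries satisfy $h(x_l)\le x_l^2$. Thus the new law has $\chi_i\ge h_i/10$.

The new probability vector is majorized by the old one. It is therefore reached by finitely many moves, each bringing two entries closer while preserving their sum (Marshall et al., 2011, Lemma 2.B.1).

Consider one such move. Condition on $n_i$ and on the counts of all other labels, whose joint law is unchanged. Then $T_i$ is a nondecreasing function of $|Z-m/2|$, where $Z\sim\mathrm{Binomial}(m,u)$ and we may take $u\ge1/2$. The move brings $u$ closer to $1/2$. For an integer $0\le a<m/2$,

$$
\frac d{du}\,\mathbb P(Z\le a\text{ or }Z\ge m-a)
=m\binom{m-1}{a}\Big(u^{m-1-a}(1-u)^a-u^a(1-u)^{m-1-a}\Big)\ge0 .
$$

So each move makes $T_i$ stochastically smaller. The rows are independent, so the same holds for $T$. □

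### B.4. Proof of Proposition 3.6

By Lemma 3.3(a), it suffices to construct the distributions on $M\times Y_0$.

**The perturbations.** Choose $y_0,\dots,y_R\in Y_0$ at pairwise distances $\gtrsim\rho$, with $R\asymp\rho^{-q}$. Choose $L\asymp r^{-s}$ functions $\varphi_l$ on $M$, with disjoint supports, such that

$$
|\varphi_l|\le1,\qquad \int\varphi_l\,d\sigma=0,\qquad \int\varphi_l^2\,d\sigma\asymp1/L,
$$

and such that every signed sum $F=\sum_l\xi_l\varphi_l$, with $\xi_l=\pm1$, is $O(1/r)$-Lipschitz.

To obtain these functions, take $2L$ disjoint tent functions whose radius is a small constant times $r$. Pair them, scale down the one with the larger integral in each pair until the integrals agree, and subtract. For $s=0$, take $L=1$ and the difference of the indicators of two points.

**Separation.** Consider a probability measure

$$
\mu=\sum_{i=0}^Rm_i\,(1+\eta F_i)\sigma\otimes\delta_{y_i}.
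$$

Here $F_i$ is a signed sum on certain *active* orbits, of total mass $w$, and $F_i=0$ on the others. We claim that

$$
\sup_gW_p(\mu,g\mu)\gtrsim\min\{w^{1/p}\eta r,\ (w\eta)^{1/p}\rho\}.\tag{12}
$$

The Haar average of $\mu$ is $\lambda=\sum_im_i\,\sigma\otimes\delta_{y_i}$. By convexity of $W_p^p$, the left-hand side of (12) is at least $W:=W_p(\mu,\lambda)$.

The function $\Phi(u,y_i)=F_i(u)$ satisfies $\int\Phi\,d(\mu-\lambda)\gtrsim w\eta$. For an optimal coupling $(Z,Z')$ of $\mu$ and $\lambda$,

$$
|\Phi(Z)-\Phi(Z')|\lesssim\frac{|Z-Z'|}{r}\,\mathbf 1\{Z\text{ is on an active orbit}\}+\mathbf 1\{Z,Z'\text{ are on different orbits}\}.
$$

Hölder's and Markov's inequalities now give

$$
w\eta\lesssim\frac{w^{1/p'}W}{r}+\frac{W^p}{\rho^p},
$$

which proves (12).

**Part (a).** Give each of $y_1,\dots,y_R$ mass $w/R$, and give $y_0$ mass $1-w$. The null is the invariant measure $\lambda$ with these masses. In the alternative, the orbits $1,\dots,R$ are active, with independent uniform signs $\xi_{il}$. Since $\rho=r\eta^{1/p'}$, the two terms in (12) agree. Every alternative thus has separation $\gtrsim w^{1/p}\eta r$.

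Let $\xi'$ be an independent copy of $\xi$. The chi-squared divergence of the mixture of $n$-sample alternatives from $\lambda^{\otimes n}$ satisfies

$$
1+\chi^2=\mathbb E\Big(1+\frac{w\eta^2}R\sum_{i,l}\xi_{il}\xi'_{il}\int\varphi_l^2\,d\sigma\Big)^n
\le\exp\Big(\frac{Cn^2w^2\eta^4}{RL}\Big).
$$

Here we used $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$. A test with both errors at most $1/3$ requires total variation distance at least $1/3$ between these two laws. Hence $n\gtrsim\sqrt{RL}/(w\eta^2)$.

**Part (b).** Take $\eta=1$ and $r=\rho$, and put

$$
n_0=\min\{R,\ (R^2L)^{1/3}w^{-4/3}\}.
$$

This is comparable to the claimed bound. The alternative class is nonempty by (12), so $n^*\ge1$. We may therefore assume that $n_0$ exceeds a large constant. Let $n$ be the largest even integer at most $c_1n_0$, where $c_1\in(0,1)$ is a small constant.

Construct a random finite measure $\Lambda$. Orbit $0$ has mass $1$ and conditional law $\sigma$. Independently, each other orbit has one of two types:

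- With probability $\beta=n/(2R)$, it is a *decoy*, with mass $1/n$ and conditional law $\sigma$.
- Otherwise it has mass $w/R$. Its conditional law is $\sigma$ under the null. Under the alternative it is $(1+F_i)\sigma$, with independent uniform signs.

Let $|\Lambda|$ be the total mass. Under the null, $\Lambda/|\Lambda|$ is always invariant.

By Chebyshev's inequality, there are at most $3n/4\le3R/4$ decoys with probability at least $1-8/n$. On this event, $|\Lambda|\le3$ and the orbits of the second type have total mass at least $w/4$. Under the alternative, (12) then shows that $\Lambda/|\Lambda|$ has separation $\gtrsim w^{1/p}\rho$.

Observe a Poisson process with intensity $n\Lambda$. It has at least $n/2$ points with probability at least $1-4/n$. Given $\Lambda$ and their number, the points in random order are independent samples from $\Lambda/|\Lambda|$. For large $n$, a valid test with $n/2$ samples would therefore force total variation distance at least $1/4$ between the two laws of this process. We show that this distance is smaller.

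Under either hypothesis, the observations on different orbits are independent. Fix an orbit other than $0$, and put $t=nw/R\le1$. Under the null, it receives $k$ points with probability at least $\beta/(e\,k!)$, and their positions have law $\sigma^{\otimes k}$. Under the alternative, the joint density of the count and the positions changes by

$$
(1-\beta)e^{-t}\frac{t^k}{k!}\Big(\mathbb E_\xi\prod_{a=1}^k\big(1+F(u_a)\big)-1\Big).
$$

Let $\Xi=\sum_l\xi_l\xi'_l\int\varphi_l^2\,d\sigma$. The squared $L^2(\sigma^{\otimes k})$ norm of the expression in parentheses is $\mathbb E(1+\Xi)^k-1$. The chi-squared divergence for this orbit is therefore at most

$$
\frac e\beta\sum_{k\ge0}\frac{t^{2k}}{k!}\big(\mathbb E(1+\Xi)^k-1\big)
=\frac{e^{1+t^2}}\beta\big(\mathbb E\,e^{t^2\Xi}-1\big)\lesssim\frac{t^4}{\beta L}.
$$

For the whole process,

$$
1+\chi^2\le\exp\Big(\frac{CRt^4}{\beta L}\Big)=\exp\Big(\frac{2Cn^3w^4}{R^2L}\Big)\le\exp(2Cc_1^3).
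$$

For small $c_1$, the total variation distance is below $1/4$. Hence more than $n/2\asymp n_0$ samples are needed.

**Part (c).** Since $M$ is disconnected, it carries a nonzero locally constant function $\varphi$ with mean zero and $|\varphi|\le1$. Compare

$$
\lambda=\sigma\otimes\delta_{y_0}\qquad\text{and}\qquad \mu=(1+\eta\varphi)\sigma\otimes\delta_{y_0}.
$$

The components of $M$ are a positive distance apart, and the mass of one of them changes by $\gtrsim\eta$. Thus

$$
\sup_gW_p(\mu,g\mu)\ge W_p(\mu,\lambda)\gtrsim\eta^{1/p}.
$$

On the other hand, $1+\chi^2(\mu^{\otimes n}\,\|\,\lambda^{\otimes n})\le(1+\eta^2)^n$. Any valid test therefore needs $n\gtrsim\eta^{-2}$. □
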